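# Gaussian Process based Exact Passivation with Bounded Gain: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a second-order, non-affine system with $n$ inputs and unknown, invertible dynamics can be rendered passive, rather than semi-passive, on a bounded region. The controllers are dynamic feedback laws of any order which have bounded gain and bounded adaptation speed and are invertible in the external input. If the inverse dynamics is drawn from a Matérn Gaussian process of smoothness $\nu>1$, passivation from finitely many noisy samples at chosen points is possible if and only if $\nu>n/2$. Above this threshold, a kernel controller succeeds with any prescribed probability below one and needs no acceleration feedback. Below it, an environment can almost surely extract energy of order $T^{1-2\nu/n}$ in time $T$, whichever such controller is used, and the exponent is sharp. At the threshold, it can extract order $\log T$. Controllers of finite order fail almost surely for every $\nu>1$ and for the squared exponential kernel.

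## I. Introduction

A system which interacts with an unknown passive environment should itself be passive. Converse passivity theorems show that this requirement can hardly be relaxed [2]. For known control affine dynamics, the systems that can be passivated by regular feedback are characterized in [3]. In many applications, however, only data are available.

Beckers and Hirche [1] approach this situation with Gaussian process (GP) regression. They learn the inverse dynamics of a non-affine system and obtain a semi-passive closed loop, whose dissipation inequality may fail inside a small ball. An environment which keeps the state in this ball may therefore collect an unlimited amount of energy. This leaves open whether learning can achieve passivity itself, and whether the reproducing kernel Hilbert space (RKHS) assumption of [1] reflects a real limitation.

Adaptive and data-driven passivation are available for parametric uncertainty [4], [5], and passivity conditions for known non-affine systems are given in [6]. Adaptive inverses of parametrized input nonlinearities are treated in [7]. Closest to our design are the RKHS adaptation laws of [8], [9], in which the unknown term enters through a known input matrix. Dimension-dependent thresholds are known in noise-free online learning [10], [11] and for the membership of GP paths in an RKHS [12]. To our knowledge, none of these works limits what an arbitrary learning controller can passivate.

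The contribution of this paper is such a limit, together with a matching controller. For the systems of [1], a Matérn model with $\nu>1$, and the regular Lipschitz controllers of Definition 1, we prove the following on a bounded region.

1. Passivation is possible exactly when $\nu>n/2$. The threshold depends on the input dimension $n$, although the unknown function has $3n$ arguments.
2. Below the threshold, the optimal growth exponent of the extractable energy is $1-2\nu/n$.
3. A passivating controller must reproduce the input nonlinearity near rest with arbitrary accuracy. Controllers of finite order, including that of [1], therefore fail almost surely.

Section II introduces the setting. Section III constructs the controller and proves the converse results. Section IV gives two examples.

## II. Preliminaries

*Notation.* The Euclidean norm is $|\cdot|$, and $e_1,\dots,e_n$ is the standard basis. The Hölder and Sobolev spaces are $C^s$ and $H^s$. For a function $\varrho$ on $\mathbb R^n$, we write $\varrho_r=r^{-n}\varrho(\cdot/r)$. Constants $C$ may change from line to line.

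### A. Considered class of systems

As in [1], we consider
$$\dot x_1=x_2,\qquad \dot x_2=f(x,u),\qquad y=cx_1+x_2, \tag{1}$$
with $x_1,x_2,u\in\mathbb R^n$, a measured state $x=(x_1,x_2)$ and a known $c>0$. We write $a=\dot x_2$ and describe the plant by its inverse dynamics
$$u=g(x,a).$$
The operating region is $D=D_x\times D_a$, a product of closed balls of positive radius about the origin. We often use
$$\dot x_1=-cx_1+y,\qquad |x|\le(1+c)|x_1|+|y|. \tag{2}$$

For $s>1$ and $B\ge2$, let $\mathcal G^s_B$ be the set of $B$-Lipschitz maps $g:\mathbb R^{3n}\to\mathbb R^n$ with
$$|g(0,0)|\le B,\qquad |g(x,a)-g(x,a')|\ge |a-a'|/B,\qquad \|\nabla g_0\|_{C^{s-1}}\le B,$$
where $g_0=g(0,\cdot)$. By invariance of domain, $g(x,\cdot)$ is a bijection. Its inverse $f(x,\cdot)$ is $B$-Lipschitz, and $f_0=f(0,\cdot)$ satisfies
$$|f(x,u)-f_0(u)|\le B^2|x|. \tag{3}$$

### B. Controllers and passivity

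A controller with external input $w\in\mathbb R^n$ has the form
$$\dot z=\phi(z,x,a,u),\qquad u=\kappa(z,x,a,w),\qquad z(0)=z_0 .$$
Its state lies in a Banach space $Z$, and its order is $\dim Z$.

**Definition 1.** The controller is *admissible* if $\kappa(z,x,a,\cdot)$ is a bijection, with inverse $w=\psi(z,x,a,u)$, and every bounded $K\subset\mathbb R^{4n}$ has a constant $L$ such that, on $Z\times K$,

- $\phi$ and $\psi$ are $L$-Lipschitz and $\|\phi\|\le L$;
- $|\psi(z,x,a,u)-\psi(z,x,a,u')|\ge|u-u'|/L$.

**Remark 1.** Invertibility is the usual regularity condition of feedback passivation [3]. It prevents the controller from disconnecting $w$. The law $u=\mu(x,a)+K_px_1+K_dx_2-w$ of [1], where $\mu$ is a smooth GP mean, is admissible and has order zero. Discontinuous feedback and unboundedly growing gains are not admissible.

**Definition 2.** A closed-loop trajectory lies in $D$ if $(x,a)\in D$ almost everywhere. The closed loop is *strictly passive on $D$* if there are a $C^1$ function $V(x,z)\ge0$ and a $\gamma>0$ such that
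$$\dot V\le y^\top w-\gamma|x|^2$$
along all trajectories in $D$. The *extractable energy* is
$$E(T)=\sup\Big\{-\int_0^t y^\top w\Big\},$$
where the supremum is over $t\le T$ and all trajectories in $D$ which start at $(0,z_0)$.

Any nonnegative storage function gives $E(T)\le V(0,z_0)$. Hence $E(T)\to\infty$ excludes passivity, even with a nonsmooth storage function or an arbitrary finite initial energy.

### C. Gaussian process model

The prior is
$$g=g^\circ+\chi\zeta .$$
The known nominal model $g^\circ$, for example $g^\circ(x,a)=a$, lies in some $\mathcal G^s_B$ for each $s$. The cutoff $\chi$ is smooth, compactly supported and equal to one on $D$. The components of $\zeta$ are independent centered GPs on $\mathbb R^{3n}$ with a Matérn kernel of smoothness $\nu>1$. The value $\nu=\infty$ denotes the squared exponential kernel. Let $P_\nu$ be the law of $g$. We use the following standard facts [13], [14].

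- **(G1)** For $s<\nu$, the norm $\|\chi\zeta\|_{C^s}$ is almost surely finite. It is below any given positive number with positive probability.
- **(G2)** The values of $\zeta$ at finitely many distinct points have a bounded joint density.
- **(G3)** For $\nu<\infty$, the Matérn RKHS on $\mathbb R^d$ is $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm.
- **(G4)** (Cameron–Martin.) For $b$ in the RKHS of $\zeta$, the law of $\zeta+b$ has density $\exp(X-\|b\|^2/2)$ with respect to that of $\zeta$. Here $X\sim\mathcal N(0,\|b\|^2)$ is jointly Gaussian with $\zeta$, and $\mathbb E[X\zeta(p)]=b(p)$.

Let $P^*_\nu$ be $P_\nu$ conditioned on invertibility, that is, on
$$\inf_{x,\ a\ne a'} |g(x,a)-g(x,a')|/|a-a'|>0.$$
By (G1), this event has positive probability, and $P_\nu^*(\mathcal G^s_B)\to1$ as $B\to\infty$ for $1<s<\nu$.

A *learning rule* chooses a fixed finite number of points $p_i\in\mathbb R^{3n}$, possibly adaptively. It observes $g(p_i)$ with independent $\mathcal N(0,\sigma^2I)$ noise, $\sigma>0$, and returns an admissible controller. We require that the choices are measurable and that $E(T)$ is jointly measurable in the plant and the observations.

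## III. Main Result

The controller uses the training data only to obtain an invertible nominal model of $f_0$. It compensates the remaining error of $f_0$ by online adaptation, while PD feedback dominates the dependence on $x$. Subsections A and B carry out this design. Subsections C to E prove the converse results, and Subsection F combines both sides.

### A. Model error

Fix $s$, $B$ and $D$. Let $\chi_0$ be a smooth, compactly supported function which equals one on $g(D)$ for every $g\in\mathcal G^s_B$.

**Lemma 1.** Let $1<s'<s$, $\rho>0$ and $\delta\in(0,1)$. Finitely many noisy samples of $g_0$ yield an estimate $\bar f$, which is the map $f_0$ of some plant in $\mathcal G^s_B$, with the following property. For every $g\in\mathcal G^s_B$, the error
$$\Delta=\chi_0\,(f_0-\bar f)$$
satisfies $\|\Delta\|_{C^s}\le C$, and $\|\Delta\|_{C^{s'}}\le\rho$ with probability at least $1-\delta$.

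*Proof.* The identity $\nabla f_0=(\nabla g_0)^{-1}\circ f_0$ and the chain rule bound $\|\nabla f_0\|_{C^{s-1}}$ uniformly over the class. Also $|f_0(0)|\le B^2$. This gives the first bound, and a ball $A$ which contains $f_0(\operatorname{supp}\chi_0)$ for every plant.

For $t>0$, take a finite $t$-net of $A$. By Arzelà–Ascoli, there is also a finite set of maps $g_0$ from the class which is $t$-dense among them in $C(A)$. Sample each net point so often that, with probability at least $1-\delta$, all averages have error at most $t$. Let $\bar g$ be the member of the finite set which fits the averages best in the maximum norm, and put $\bar f=\bar g^{-1}$.

Then $|\bar g-g_0|\le3t$ on the net, so $|\bar g-g_0|\le(3+2B)t$ on $A$. For $u\in\operatorname{supp}\chi_0$ and $a=f_0(u)$,
$$|\bar f(u)-f_0(u)|=|\bar f(g_0(a))-\bar f(\bar g(a))|\le B(3+2B)t .$$
For small $t$, the claim follows from the interpolation inequality $\|\Delta\|_{C^{s'}}\le C\|\Delta\|_\infty^{1-s'/s}\|\Delta\|_{C^s}^{s'/s}$. ∎

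### B. Passivation

Choose $\ell>n/2$. Let $\mathsf k$ be a Matérn kernel on $\mathbb R^n$ of smoothness $\ell-n/2$ with $\mathsf k(0)=1$. Its vector-valued RKHS is $H=H^\ell(\mathbb R^n;\mathbb R^n)$, and $\|v\|_\infty\le\|v\|_H$. Let $\Pi$ be the metric projection of $H$ onto the closed convex set
$$\mathcal C=\{v\in H:\ \|v\|_\infty\le\tfrac12,\ \operatorname{Lip}(v)\le\tfrac1{2B}\}.$$
Let $\varrho$ be a smooth, even probability density supported in the unit ball. The controller has state $z\in H$, starts at $z_0=0$, and is given by
$$\bar f(u)+(\Pi z)(u)=w-x_1-cx_2-k_0y, \tag{4}$$
$$\dot z=\Phi(u,y):=y\,(\mathsf k*\varrho_{|y|})(\cdot-u), \tag{5}$$
with $\Phi(u,0)=0$ and $k_0=3+B^2+B^4(1+c)^2/(2c)$.

Without the convolution, (5) is the kernel update of [8], [9]. That update is not Lipschitz in $u$ if $\ell$ is close to $n/2$. Smoothing at scale $|y|$ repairs this at a cost which the damping absorbs.

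**Lemma 2.** The controller (4), (5) is admissible. For every $v\in H$ with $\operatorname{Lip}(v)\le1$,
$$|\langle v,\Phi(u,y)\rangle_H-y^\top v(u)|\le|y|^2. \tag{6}$$

*Proof.* For each $q\in\mathbb R^n$, the map $u\mapsto\bar f^{-1}(q-(\Pi z)(u))$ is a contraction with factor $1/2$. Thus (4) has a unique solution $u$. The left side of (4) has lower Lipschitz constant $1/(2B)$ in $u$. It is Lipschitz in $(z,u)$ because $\Pi$ is nonexpansive.

The reproducing property gives
$$\langle v,\Phi(u,y)\rangle_H=y^\top(v*\varrho_{|y|})(u).$$
This proves (6) and $\|\Phi\|_H\le|y|$. Moreover, $\|\nabla\varrho_r\|_{L^1}+\|\partial_r\varrho_r\|_{L^1}\le C/r$. For $\|v\|_H\le1$ and $y\ne0$, the derivatives of the right side with respect to $(u,y)$ are therefore bounded by a constant. The right side is continuous at $y=0$, so it is Lipschitz, uniformly in $v$. Hence $\Phi$ is Lipschitz into $H$. ∎

**Theorem 1.** Let $\delta\in(0,1)$ and $E_0>0$. With sufficiently many samples in Lemma 1, the following holds for each $g\in\mathcal G^s_B$ with probability at least $1-\delta$.

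1. If $n/2<\ell<s$, the closed loop (1), (4), (5) is strictly passive on $D$, with $V(0,z_0)\le E_0$.
2. If $\ell>n/2$ and $\ell\ge s$, then $E(T)=O(T^{1-s'/\ell})$ for every $s'\in(1,s)$.

*Proof.* For $v\in\mathcal C$, put
$$V=\tfrac12|y|^2+\tfrac12|x_1|^2+S(z),\qquad S(z)=\tfrac12\|z-v\|_H^2-\tfrac12\|z-\Pi z\|_H^2 .$$
The function $S$ is the usual potential of continuous-time online optimization, see [15]. It is nonnegative and $C^1$, with $\nabla S=\Pi z-v$. By (6),
$$\dot S\le y^\top(\Pi z-v)(u)+|y|^2 .$$
Along a trajectory in $D$ we have $\chi_0(u)=1$, so (4) gives
$$\dot y=w-x_1-k_0y+[f(x,u)-f_0(u)]+(\Delta-v)(u)+(v-\Pi z)(u).$$
The last term cancels in $\dot V$. With (2), (3) and Young's inequality,
$$\begin{aligned}\dot V&\le y^\top w-(k_0-1)|y|^2-c|x_1|^2+B^2|y||x|+|y|\,\|\Delta-v\|_\infty\\&\le y^\top w-|y|^2-\tfrac c2|x_1|^2+\tfrac14\|\Delta-v\|_\infty^2 .\end{aligned} \tag{7}$$

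For part 1, apply Lemma 1 with $\max\{1,\ell\}<s'<s$. For functions with a fixed compact support, $C^{s'}$ embeds continuously in $H^\ell$. For small $\rho$, we thus have $\Delta\in\mathcal C$ and $\frac12\|\Delta\|_H^2\le E_0$. Take $v=\Delta$ in (7).

For part 2, let $\omega$ be a real Schwartz function whose Fourier transform has compact support and equals one near zero. Take $v=\Delta*\omega_h$ with $0<h\le1$. If $\|\Delta\|_{C^1}$ is small enough, then $v\in\mathcal C$ for all such $h$. Taylor's formula and $\Delta\in H^{s'}$ give, respectively,
$$\|\Delta-v\|_\infty\le Ch^{s'},\qquad \|v\|_H\le Ch^{s'-\ell}.$$
Integrating (7) yields $E(T)\le C(h^{2s'-2\ell}+Th^{2s'})$. The controller does not depend on $h$, so we may choose $h=T^{-1/(2\ell)}$. ∎

**Remark 2.** The closed loop is a Lipschitz differential equation without acceleration feedback. While it stays in $D$, the same computation gives
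$$\tfrac12\tfrac{d}{dt}(|y|^2+|x_1|^2)\le|y|(|w|+1)-|y|^2-\tfrac c2|x_1|^2 .$$
Starting from rest, $x$, $u$ and $a$ are therefore bounded by $C(1+\sup|w|)$, where $C$ depends only on $B$ and $c$. For any prescribed bound on $w$, the region $D$ can thus be chosen so that these trajectories never leave it.

### C. Energy extraction

Now fix an arbitrary admissible controller. Let $\Omega_B$ be the set of maps $g:D\to\mathbb R^n$ which are $B$-Lipschitz and bounded by $B$. In Subsections C to E, the plant is the relation $u=g(x,a)$, and invertibility is not needed. Constants may depend on $n$, $c$, $D$, $B$ and the controller, but not on $g\in\Omega_B$.

Choose $R\in(0,1]$ such that $D_x$ and $D_a$ contain the balls of radius $R$ and $(2+c)R$, respectively. A *mode* is a vector $\alpha\in\mathbb R^n$ with $|\alpha|\le R$. Write $\xi=(x,z)$. The environment imposes $\dot y=\alpha$ by applying
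$$w=\psi_\alpha(\xi):=\psi(z,x,a,g(x,a)),\qquad a=\alpha-cx_2 .$$
Denote the resulting dynamics by $\dot\xi=F_\alpha(\xi)$.

Choose $L\ge1$ as in Definition 1 for $K=D\times\{|u|\le B+1\}$. Enlarge it so that, for $|x|\le R$, we have $\|F_\alpha\|\le L$ and both $F_\alpha$ and $\psi_\alpha$ are $L$-Lipschitz in $(\xi,\alpha)$.

A *relaxed motion* uses finitely many modes with measurable weights $\lambda_\alpha(t)\ge0$ of sum one. It satisfies
$$\dot\xi=\sum_\alpha\lambda_\alpha F_\alpha(\xi),\qquad |x|<R.$$
Its mean input is $\bar w=\sum_\alpha\lambda_\alpha\psi_\alpha(\xi)$, and it extracts the energy $-\int y^\top\bar w$. The next lemma is the classical averaging argument for relaxed controls and dither [16], [17].

**Lemma 3.**

1. Suppose two relaxed motions on $[0,T]$ have the same initial state, and $\sum_\alpha|\int_0^t(\lambda'_\alpha-\lambda_\alpha)|\le r$ for all $t$. Then $\|\xi'-\xi\|\le(L+L^2T)e^{LT}r$.
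2. A relaxed motion on $[0,T]$ from $(0,z_0)$ extracts at most $E(T)$.

*Proof.* We have
$$\xi'(t)-\xi(t)=\int_0^t\sum_\alpha\lambda'_\alpha[F_\alpha(\xi')-F_\alpha(\xi)]+\int_0^t\sum_\alpha(\lambda_\alpha'-\lambda_\alpha)F_\alpha(\xi).$$
The map $t\mapsto F_\alpha(\xi(t))$ is bounded by $L$ and is $L^2$-Lipschitz. Testing with a unit functional and integrating by parts bounds the second integral by $(L+L^2T)r$. Gronwall's inequality proves part 1. It also shows that the perturbed motion stays in $|x|<R$ if $r$ is small.

For part 2, divide $[0,T]$ into short intervals. On each interval, apply the modes one after another, each for the time $\int\lambda_\alpha$. This gives ordinary trajectories in $D$, with $r\to0$ as the partition is refined. Part 1 and the same integration by parts, applied to $y^\top\psi_\alpha(\xi)$, show that the extracted energies converge. ∎

Call a finitely supported probability measure on the modes *balanced* if its mean is zero. Let $\lambda_*$ be uniform on $\{\pm Re_i\}$. A *dither* is a constant weight $\lambda=\frac12(\lambda_*+\pi)$ with $\pi$ balanced. Started at $y=0$, it keeps $y=0$ and $x(t)=e^{-ct}x(0)$. We call its mean input $\bar w(t)$ the *holding force*. The key observation is that the square of the holding force can be extracted as power.

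**Lemma 4.** There is a $\theta_0\in(0,1]$ with the following property. Let $0<\tau\le1$, $0<\varepsilon\le\tau/8$ and $0<\theta\le\theta_0$. Suppose a dither starts with $y=0$ and $|x|\le R/2$, and $|\bar w|\ge\varepsilon$ on a subset of $[0,\tau]$ of measure at least $\tau/2$. Then some relaxed motion with the same initial state and modes has $|y|\le\theta\varepsilon$ and $y(\tau)=0$, and extracts at least
$$\theta\tau\varepsilon^2/(8n^2).$$

*Proof.* For some $i$, the inequality $|\bar w_i|\ge\varepsilon/\sqrt n$ holds on a subset of $[\varepsilon,\tau-\varepsilon]$ of measure at least $\tau/(4n)$. Take the least such $i$. Let $v(t)$ be $\bar w_i(t)$ clipped to the range $\pm\min\{t,\varepsilon,\tau-t\}$. Since $\bar w$ is $L^2$-Lipschitz,
$$v(0)=v(\tau)=0,\qquad|\dot v|\le L^2,\qquad\int_0^\tau v\,\bar w_i\ge\frac{\tau\varepsilon^2}{4n^2}.$$

Change only two weights, by setting
$$\lambda'_{\pm Re_i}=\lambda_{\pm Re_i}\mp\theta\dot v/(2R).$$
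They remain nonnegative for small $\theta_0$, since $\lambda_{\pm Re_i}\ge1/(4n)$. The new output is $y'=-\theta ve_i$. Lemma 3 with $r=\theta\varepsilon/R$ gives $\|\xi'-\xi\|\le C\theta\varepsilon$. Consequently,
$$\bar w'=\bar w-\theta\dot v\,q+O(\theta\varepsilon),\qquad q=\frac{\psi_{Re_i}(\xi)-\psi_{-Re_i}(\xi)}{2R}.$$
The function $q$ is evaluated along the dither, so $|\dot q|\le L^2/R$. Integration by parts gives
$$-\int_0^\tau y'^\top\bar w'=\theta\int_0^\tau v\,\bar w_i+\frac{\theta^2}2\int_0^\tau v^2\dot q_i+O(\theta^2\varepsilon^2\tau)\ge\theta\tau\varepsilon^2\Big(\frac1{4n^2}-C\theta\Big).$$
It remains to choose $\theta_0$ small. ∎

### D. Necessity of an exact model

At $x=0$ and controller state $z$, the external input which produces the acceleration $a$ is
$$\Psi_z(a)=\psi(z,0,a,g_0(a)).$$

**Theorem 2.** There is a constant $C$ with the following property. Let $g\in\Omega_B$, $T\ge1$, and suppose that $\rho_T:=\sqrt{(E(T)+1)/T}\le1/C$. Then there are a state $z$ with $\|z-z_0\|\le LT$ and a matrix $M$ with $\|M\|\le C$ such that
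$$\sup_{|a|\le R}|\Psi_z(a)-Ma|\le C\rho_T . \tag{8}$$

Thus, even $E(T)=o(T)$ requires controller states which cancel the input nonlinearity with arbitrary accuracy. This is a counterpart, for passivation, of the internal model principle of regulation [18].

*Proof.* Put $d(z)=\sup_\pi|\int\Psi_z\,d\pi|$, where $\pi$ ranges over balanced measures. Let $0<\rho\le1$. Suppose the current state satisfies
$$y=0,\qquad|x|\le\min\{R/2,\ \rho/(12L)\},\qquad d(z)>\rho. \tag{9}$$
Choose $\pi$ with $|\int\Psi_z\,d\pi|>\rho$. One of the dithers $\lambda_*$ and $\frac12(\lambda_*+\pi)$ has $|\int\Psi_z\,d\lambda|\ge\rho/3$. Its holding force satisfies $|\bar w(0)|\ge\rho/4$. Hence $|\bar w|\ge\rho/8$ up to the time $\tau=\rho/(8L^2)$.

Lemma 4 with $\varepsilon=\tau/8$ now gives a round which extracts at least $\theta\tau\rho^2/C$, keeps $|y|\le\theta\rho$ and ends with $y=0$. Start from $(0,z_0)$ and repeat such rounds. By (2), $|x|\le(2+1/c)\theta\rho$ throughout. For a fixed small $\theta$, the first two conditions of (9) therefore persist.

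If $d(z)>\rho$ at the start of each of the first $\lfloor T/\tau\rfloor$ rounds, Lemma 3 gives $E(T)\ge\rho^2T/C_1$ for a constant $C_1$. This is impossible for $\rho=\sqrt{C_1}\,\rho_T$. Thus a state with $d(z)\le\rho$ occurs by time $T$, and it satisfies $\|z-z_0\|\le LT$.

Define $Me_i=\Psi_z(Re_i)/R$. For $|a|\le R$, give weight $1$ to $a$ and weight $|a_i|/R$ to each $-\operatorname{sgn}(a_i)Re_i$. This measure has mean zero and mass at most $1+\sqrt n$. Together with $|\Psi_z(Re_i)+\Psi_z(-Re_i)|\le2d(z)$, this gives
$$|\Psi_z(a)-Ma|\le(1+3\sqrt n)\,d(z).$$
Finally, $|\Psi_z(0)|\le d(z)\le1$ and $\Psi_z$ is $L$-Lipschitz, so $\|M\|\le C$. ∎

**Corollary 1.** Let $1<\nu\le\infty$, and let the admissible controller have finite order $N$. Then, $P_\nu$-almost surely, for every $\eta>0$ we have $E(T)\ge T^{1-\eta}$ for all large $T$.

*Proof.* Fix $B$ and $\eta\in(0,1)$. Let $T=2^j$ be large and $\rho=T^{-\eta/2}$. Consider the event
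$$G_j=\{g|_D\in\Omega_B,\ E(T)\le2T^{1-\eta}\}.$$
The pairs $(z,M)$ allowed in Theorem 2 have a deterministic $\rho$-net with at most $CT^{2N+n^2}$ elements. On $G_j$, one of these elements satisfies (8) with right side $C\rho$.

For fixed $(z,M,a)$, the set
$$\{u:\ |u|\le B,\ |\psi(z,0,a,u)-Ma|\le C\rho\}$$
has diameter at most $2LC\rho$ by Definition 1. Apply this at $J$ distinct points $a$ with $|a|\le R$. By (G2),
$$P_\nu(G_j)\le C_J\,T^{2N+n^2-J\eta/2}.$$
For large $J$, this is summable in $j$. The Borel–Cantelli lemma and the monotonicity of $E$ prove the claim on $\{g|_D\in\Omega_B\}$. Now let $B$ run through the integers and $\eta$ through the rationals. ∎

### E. Rough dynamics

A controller of infinite order can store an exact model, but it still has to learn it. The next proof lets the environment visit a new acceleration in every round and extract energy before the controller has adapted.

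**Theorem 3.** Let $1<\nu\le n/2$. For every admissible controller, $P_\nu$-almost surely,
$$\liminf_{T\to\infty}\frac{E(T)}{\Sigma(T)}>0,\qquad \Sigma(T)=\begin{cases}T^{1-2\nu/n},&\nu<n/2,\\ \log T,&\nu=n/2.\end{cases} \tag{10}$$

*Proof.* **Step 1: Test points.** Put $h_k=h_1k^{-1/n}$ and $\varepsilon_k=h_k^\nu$. Since $\nu>1$, we can choose $h_1\le R/8$ so small that, for all $k$, we have $\varepsilon_k\le h_k/2$ and
$$\sum_{j<k}(h_k+\varepsilon_j)^n\le2^n\Big(h_1^n+h_1^{\nu n}\sum_{j\ge1}j^{-\nu}\Big)<(R/8)^n .$$
By comparing volumes, we can successively choose points $\alpha_k$ in the ball of radius $R/8$ about $Re_1/2$ such that
$$|\alpha_k-\alpha_j|>h_k+\varepsilon_j\qquad(j<k).$$

Let $\lambda^k$ be the dither whose measure $\pi$ is uniform on $\{\pm\alpha_k\}$. Let $U_k\subset D$ be the union of the closed balls of radius $\varepsilon_k$ about the points $(0,\alpha)$, where $\alpha\in\operatorname{supp}\lambda^k$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by the values of $g$ on $U_1\cup\dots\cup U_k$.

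Take a smooth function $\beta$ on $\mathbb R^{3n}$ which is supported in the unit ball and equals one on the ball of radius $1/2$. Define
$$b_k(p)=\varepsilon_k\,\beta\Big(\frac{p-(0,\alpha_k)}{h_k}\Big)e_1 .$$
This function is supported in $D$. It equals $\varepsilon_ke_1$ on the ball of $U_k$ about $(0,\alpha_k)$ and vanishes on the rest of $U_1\cup\dots\cup U_k$. By (G3) and scaling, its RKHS norm satisfies
$$\|b_k\|^2\le C_0\,\varepsilon_k^2\,h_k^{3n-2(\nu+3n/2)}=C_0. \tag{11}$$

**Step 2: The environment.** Fix $B$. Choose $\tau\in(0,1]$ with $L(e^{L\tau}-1)\le1/(2L)$, and put $\gamma=\min\{1/(16L),\tau/8\}$. Starting from $(0,z_0)$, run rounds of length $\tau$. Call round $k$

- *tame* if $g|_{U_k}$ is the restriction of a member of $\Omega_B$;
- *exposed* if the holding force of $\lambda^k$, started at the current state, has norm at least $\gamma\varepsilon_k$ for at least half of the round.

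In a tame and exposed round, use the motion of Lemma 4 with $\varepsilon=\gamma\varepsilon_k$. Otherwise use the dither $\lambda^k$, which exchanges no energy. In both cases $|y|\le\theta\varepsilon_k$, and the round ends with $y=0$.

Since $\varepsilon_j\le(1+k-j)\varepsilon_k$ for $j\le k$, equation (2) shows that, during round $k$,
$$|x_1|\le\theta\tau\sum_{j\le k}e^{-c\tau(k-j-1)}\varepsilon_j\le C\theta\varepsilon_k .$$
Fix $\theta$ so small that $(1+c)|x|\le\varepsilon_k$. Then both possible motions evaluate $g$ only on $U_k$. This justifies the use of Lemma 4 in tame rounds. It also shows that the state after round $k$ is $\mathcal F_k$-measurable, as is the event
$$N_k=\{\text{round }k\text{ is tame and not exposed}\}.$$

**Step 3: If $g\in N_k$, then $g+b_k\notin N_k$.** The two plants agree on $U_1,\dots,U_{k-1}$, so they enter round $k$ in the same state. Under the dither $\lambda^k$ they have the same $x(t)$. Their inputs $u$ differ only in the mode $\alpha_k$, which has weight $1/4$, and there the difference is $\varepsilon_ke_1$.

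By tameness, all these inputs satisfy $|u|\le B+1$. Gronwall's inequality therefore bounds the difference of the controller states by
$$\|z'-z\|\le\tfrac14\varepsilon_k(e^{L\tau}-1).$$
The lower Lipschitz bound on $\psi$ gives, throughout the round,
$$|\bar w'-\bar w|\ge\frac{\varepsilon_k}{4L}-L\|z'-z\|\ge\frac{\varepsilon_k}{8L}\ge2\gamma\varepsilon_k .$$
Since $|\bar w|<\gamma\varepsilon_k$ for more than half of the round, the round is exposed for $g+b_k$.

**Step 4: Counting exposed rounds.** Let $\Lambda_k=\exp(X_k-\|b_k\|^2/2)$ be the density in (G4). Since $b_k$ vanishes on $U_1\cup\dots\cup U_{k-1}$, the variable $X_k$ is independent of $\mathcal F_{k-1}$. For the same reason, every $A\in\mathcal F_{k-1}$ is invariant under the shift by $b_k$. Step 3 gives
$$P_\nu(A\cap N_k)\le P_\nu(g+b_k\in A\setminus N_k)=\mathbb E[\Lambda_k\mathbf 1_{A\setminus N_k}].$$
Put $q_k=P_\nu(N_k^c\mid\mathcal F_{k-1})$. By (11), $\mathbb E[\Lambda_k^2]\le e^{C_0}$. The conditional Cauchy–Schwarz inequality yields $1-q_k\le(e^{C_0}q_k)^{1/2}$, and hence
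$$q_k\ge q_*:=e^{-C_0}/4 .$$

By the strong law for bounded martingale differences, there is an almost surely finite $Y$ such that $\sum_{j\le k}\mathbf 1_{N_j^c}\ge q_*k/2-Y$ for all $k$. Since $\varepsilon_j$ decreases, summation by parts gives
$$\sum_{j\le k}\varepsilon_j^2\mathbf 1_{N_j^c}\ge\frac{q_*h_1^{2\nu}}2\sum_{j\le k}j^{-2\nu/n}-Y\varepsilon_1^2 .$$
If $g|_D\in\Omega_B$, all rounds are tame. Lemmas 3 and 4 then bound $E(k\tau)$ from below by $\theta\tau\gamma^2/(8n^2)$ times the left side. This proves (10) on $\{g|_D\in\Omega_B\}$. The union of these events over integer $B$ has probability one. ∎

### F. The threshold

**Theorem 4.** Let the plant be drawn from $P_\nu^*$ with $1<\nu\le\infty$, and let $\delta\in(0,1)$.

1. If $\nu>n/2$, then for every $E_0>0$ some learning rule renders the closed loop strictly passive on $D$, with initial storage at most $E_0$, with probability at least $1-\delta$.
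2. If $\nu\le n/2$, then every learning rule satisfies (10), and so fails to achieve passivity, with probability one. For every $\eta>0$, some rule achieves $E(T)=O(T^{1-2\nu/n+\eta})$ with probability at least $1-\delta$.
3. If a learning rule returns controllers of finite order, then, with probability one, for every $\eta>0$ we have $E(T)\ge T^{1-\eta}$ for all large $T$.

*Proof.* For the positive statements, take $1<s<\nu$ and choose $B$ with $P^*_\nu(\mathcal G^s_B)\ge1-\delta/2$. Apply Theorem 1 with $\delta/2$. In part 1, choose $n/2<\ell<s$. In part 2, take $s'$ and $s$ close to $\nu$, and $\ell$ close to $n/2$.

For the negative statements, fix the vector of observations, and thus the controller. By Theorem 3 or Corollary 1, the exceptional plants form a $P_\nu$-null set. By Fubini's theorem, for $P_\nu$-almost every plant the exceptional observations form a Lebesgue-null set. The observations have a density, and $P_\nu^*$ is absolutely continuous with respect to $P_\nu$. The claims follow. ∎

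The same threshold appears without a prior.

**Corollary 2.** Let $s>1$ and $B\ge2$. If $s>n/2$, then for every $\delta\in(0,1)$ one learning rule renders each plant in $\mathcal G^s_B$ strictly passive on $D$ with probability at least $1-\delta$. If $s<n/2$, then for every learning rule and every $\eta>0$ there is a plant in $\mathcal G^s_B$ for which, with probability one, $E(T)\ge T^{1-2s/n-\eta}$ for all large $T$.

*Proof.* The first statement is Theorem 1. For the second, take $g^\circ(x,a)=a$ and $\nu\in(s,n/2)$ close to $s$. By (G1), $P_\nu(\mathcal G^s_B)>0$. The Fubini argument above provides the required plant. ∎

**Remark 3.** By [12, Theorem 4.1], a Matérn process on a ball in $\mathbb R^n$ has its paths in some RKHS exactly when $\nu>n/2$. Within the Matérn family with $\nu>1$, admissible passivation is therefore possible exactly when the paths of $g_0|_{D_a}$ lie in an RKHS. In this sense an assumption of the type made in [1] is necessary, also for controllers which use no kernel.

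**Remark 4.** The negative results concern unknown non-affine dependence on the input. They use rapidly switching external inputs, which passivity allows, and make no claim about environments of limited bandwidth. The positive result uses an exact projection in $H$, whose numerical cost we do not address. Corollary 2 does not treat the endpoint $s=n/2$.

## IV. Examples

The simulation in [1] uses the modified Duffing oscillator
$$\dot x_2=u^{1/3}-0.1x_2+0.1x_1+0.1x_1^3+1,$$
for which $g_0(a)=(a-1)^3$. With the controller of [1],
$$\Psi(a)=\mu(0,a)-(a-1)^3 .$$
For the squared exponential kernel, $\mu(0,\cdot)$ is a finite sum of Gaussians, so it is analytic and bounded on $\mathbb R$. If $\Psi$ were linear on an interval, $\mu(0,\cdot)$ would be a cubic polynomial, which is impossible. Hence $\Psi$ has a positive distance from the linear functions on $[-R,R]$, and Theorem 2 gives
$$E(T)\ge T/C-1\qquad(T\ge1).$$
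This holds for every finite training set and all PD gains, with $C$ depending on them. The exceptional ball in [1] is thus a real source of energy.

As a second example, let $n=6$. For the commonly used Matérn models with $\nu=3/2$ and $\nu=5/2$, every admissible controller almost surely allows the extraction of energy of order at least $T^{1/2}$ and $T^{1/6}$, respectively. For $\nu=7/2$, the controller (4), (5) with $3<\ell<7/2$ achieves strict passivity on $D$ with any prescribed probability below one.

## Conclusion

For second-order non-affine systems with a Matérn model of smoothness $\nu>1$, passivation on a bounded region by admissible feedback is possible exactly when $\nu>n/2$. Above this threshold, a finite training set and a smoothed kernel adaptation law remove the exceptional ball of semi-passivity. At or below it, the energy released during learning is infinite for every admissible controller. Admissible controllers of finite order fail on both sides of the threshold, so a nonparametric model which keeps adapting is indispensable in this setting.

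## References

[1] T. Beckers and S. Hirche, "Gaussian process based passivation of a class of nonlinear systems with unknown dynamics," arXiv:1811.06648, 2018.

[2] S. Z. Khong and A. van der Schaft, "The converse of the passivity and small-gain theorems for input-output maps," arXiv:1707.00148.

[3] C. I. Byrnes, A. Isidori, and J. C. Willems, "Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems," *IEEE Trans. Automatic Control*, vol. 36, 1991.

[4] M. M. Seron, D. J. Hill, and A. L. Fradkov, "Nonlinear adaptive control of feedback passive systems," *Automatica*, vol. 31, 1995.

[5] N. Monshizadeh, C. De Persis, and P. Tesi, "A versatile framework for data-driven control of nonlinear systems," arXiv:2405.10064.

[6] H. Sira-Ramírez and E. M. Navarro-López, "On the passivity of general nonlinear systems," *Proc. MTNS*, 2000.

[7] G. Tao and P. V. Kokotović, *Adaptive Control of Systems with Actuator and Sensor Nonlinearities*. Wiley, 1996.

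[8] P. Bobade et al., "Adaptive estimation for nonlinear systems using reproducing kernel Hilbert spaces," arXiv:1707.01567.

[9] N. M. Boffi, S. Tu, and J.-J. E. Slotine, "Nonparametric adaptive control and prediction: theory and randomized algorithms," arXiv:2106.03589.

[10] J. Geneson and E. Zhou, "Online learning of smooth functions," arXiv:2301.01434.

[11] S. Iwazaki, "Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits," arXiv:2502.19006.

[12] I. Steinwart, "When does a Gaussian process have its paths in a reproducing kernel Hilbert space?" arXiv:2407.11898.

[13] M. Kanagawa, P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur, "Gaussian processes and kernel methods: a review on connections and equivalences," arXiv:1807.02582.

[14] V. I. Bogachev, *Gaussian Measures*. American Mathematical Society, 1998.

[15] J. Kwon and P. Mertikopoulos, "A continuous-time approach to online optimization," arXiv:1401.6956.

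[16] J. Warga, *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.

[17] G. Zames and N. A. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Automatic Control*, vol. 21, 1976.

[18] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.
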